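# JOINT RECOVERY VIA HARD THRESHOLDING PURSUIT CAN BE HARDER THAN SEPARATE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $\ell_1$-minimization, recovering all $s$-sparse vectors is equivalent to recovering all $s$-row-sparse matrices with any number $K$ of columns. We ask whether Hard Thresholding Pursuit shares this property, and we show that it fails at every possible level. For each $K<s$, we construct measurement matrices with which Simultaneous Hard Thresholding Pursuit recovers all $s$-row-sparse matrices of rank at most $K$, from any initialization, but misses the entire support of some matrices of rank $K+1$. This holds whichever norm is used to rank the rows. We also show that random signals do not remove the obstruction. There are matrices with $m=O(s\ln(N/s))$ rows for which column-by-column recovery always succeeds, while joint recovery of many Gaussian vectors on a random support fails with probability tending to one.

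***Keywords—*** compressive sensing, joint sparsity, thresholding, uniform recovery, average-case analysis

## 1. INTRODUCTION

In joint sparse recovery, one observes $Y=AX$, where $A\in\mathbb R^{m\times N}$ is known and $X\in\mathbb R^{N\times K}$ is $s$-row-sparse, i.e., the set $\operatorname{supp}(X)$ indexing its nonzero rows has at most $s$ elements. The columns of $X$ can be reconstructed separately or together. Writing $Z_{(i)}$ for the $i$th row of $Z$, the standard convex way of treating them together is

$$\underset{Z\in\mathbb R^{N\times K}}{\text{minimize}}\ \sum_{i=1}^N\|Z_{(i)}\|_2\quad\text{subject to }AZ=Y.\tag{1}$$

An iterative alternative is Foucart's Simultaneous Hard Thresholding Pursuit (SHTP) [8], which reduces for $K=1$ to Hard Thresholding Pursuit (HTP) [7]. From an $s$-row-sparse $X^{[0]}$, by default zero, it computes

$$S^{[n+1]}=\big\{\text{indices of }s\text{ largest }\big\|\big(X^{[n]}+A^\top(Y-AX^{[n]})\big)_{(i)}\big\|\big\},\tag{SHTP$_1$}$$

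$$X^{[n+1]}=\operatorname{argmin}\big\{\|Y-AZ\|_F,\ \operatorname{supp}(Z)\subseteq S^{[n+1]}\big\},\tag{SHTP$_2$}$$

and it halts when $S^{[n+1]}=S^{[n]}$. The row norm is Euclidean unless stated otherwise. We say that the algorithm *recovers* $X$ if it reaches $X$ in finitely many iterations, however ties are broken.

Let $\delta_t=\delta_t(A)$ be the Restricted Isometry Constant, i.e., the least $\delta$ such that $\big|\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2\big|\le\delta\|\mathbf z\|_2^2$ for all $t$-sparse $\mathbf z$. The following was proved in [8].

**Theorem 1.** *If $\delta_{3s}<1/\sqrt3$, then SHTP recovers every $s$-row-sparse $X\in\mathbb R^{N\times K}$, for every $K$.*

The hypothesis does not involve $K$, and neither do the later restricted isometry conditions of [1] for SHTP and related algorithms. These conditions are only sufficient, but for other methods even the exact conditions are independent of $K$. The program (1) recovers all $s$-row-sparse matrices if and only if it recovers all $s$-sparse vectors, as shown by Foucart and Gribonval [9] for $K=2$ and by Lai and Liu [12] in general. Tropp's Exact Recovery Condition for Orthogonal Matching Pursuit [14] likewise covers every $K$ and every row norm [4]. Davies and Eldar [5] showed that the worst case of these two methods does not improve with the rank of $X$. On average, joint recovery does help: under suitable conditions on $A$, the failure probabilities of several methods decay exponentially in $K$ [6, 11].

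This leaves a natural question. *If HTP recovers all $s$-sparse vectors, must SHTP recover all $s$-row-sparse matrices, or at least most of them?* We have not found it addressed in the literature. The closest negative result that we know is due to van den Berg and Friedlander [2], who give an $X$ that is recovered by $\ell_1$-minimization column by column but not by (1). That $X$ has 1-sparse columns and more than $m$ nonzero rows, so uniform recovery of vectors already fails at its row-sparsity level.

## 2. DEPENDENCE ON THE NUMBER OF VECTORS

For given $A$ and $s$, let $(\mathrm R_K)$ be the property that SHTP, started at zero, recovers all $s$-row-sparse $N\times K$ matrices. Then

$$(\mathrm R_1)\Leftarrow(\mathrm R_2)\Leftarrow\cdots\Leftarrow(\mathrm R_s)\Leftrightarrow(\mathrm R_{s+1})\Leftrightarrow\cdots.\tag{2}$$

The leftward implications follow by appending zero columns. For $K\ge s$, we can write $X=X'O$, where $X'$ is $s$-row-sparse and $O\in\mathbb R^{s\times K}$ has orthonormal rows, and the algorithm selects the same sets for $X$ and for $X'$. Our main result shows that none of the first $s-1$ implications can be reversed.

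**Theorem 2.** *Let $1\le K<s$ and let a norm on $\mathbb R^{K+1}$ be given. There is $c>0$ such that, for every $N\ge c$, there is a nonempty open set of matrices $A\in\mathbb R^{m\times N}$, with $m\le c\ln N$ and $\delta_{3s}\le0.91$, having the following properties.*

*(i) SHTP recovers every $s$-row-sparse matrix of rank at most $K$, from every initialization, for any number of columns and any row norm.*

*(ii) For all $X$ in a nonempty open subset of the $N\times(K+1)$ matrices supported on $\{1,\dots,s\}$, SHTP with the given row norm, started at zero, halts with $S^{[2]}=S^{[1]}$ disjoint from $\{1,\dots,s\}$.*

In particular, HTP with a real matrix can recover all real $s$-sparse vectors and fail on complex ones, in contrast with [9]. The signals in (ii) are specially chosen. The next result shows that typical signals can fail too.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $N\to\infty$ through even integers, with $s/\sqrt N\to\infty$ and $s/N\to0$. For large $N$, there is $A\in\mathbb R^{m\times N}$, with $m\le cs\ln(N/s)$ and $\delta_{3s}\le0.91$, such that:*

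*(i) HTP recovers every $s$-sparse vector from every initialization;*

*(ii) if $K\ge c\ln N$ and $X\in\mathbb R^{N\times K}$ has independent standard Gaussian entries on a uniformly random set of $s$ rows, and zeros elsewhere, then SHTP started at zero halts on a wrong support with probability tending to one.*

With this matrix, running HTP on a single random combination of the columns of $Y$, in the spirit of [13], finds the support almost surely, while running SHTP on all of $Y$ typically does not.

Both theorems concern specially constructed matrices and the unit step size of [8], so they do not conflict with the favorable experiments reported there for Gaussian $A$. The column norms of our matrices differ by a factor less than 3. We do not know whether they can be taken equal, although the example ending this section gives a weaker separation with unit-norm columns.

We now set up the notation for the proofs. Let $G=A^\top A$, let $G_{U,V}$ be its submatrix with rows in $U$ and columns in $V$, let $X_{(U)}$ consist of the rows of $X$ indexed by $U$, and let $\|X\|_\infty=\max_i\|X_{(i)}\|$. For a set $T$ of size $s$ or $0$, let $Z(T)$ be the least-squares solution supported on $T$, and define the *proxy*

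$$P(T)=Z(T)+G(X-Z(T)).$$

The normal equations say that $G(X-Z(T))$ vanishes on $T$. With $M=\operatorname{supp}(X)\setminus T$, they give

$$\begin{aligned}P(T)_{(T)}&=X_{(T)}+G_{T,T}^{-1}G_{T,M}X_{(M)},\\ P(T)_{(j)}&=\big(G_{j,M}-G_{j,T}G_{T,T}^{-1}G_{T,M}\big)X_{(M)},\qquad j\notin T.\end{aligned}\tag{3}$$

Hence, if two matrices with $\delta_{3s}\le0.91$ have Gram matrices within $\varepsilon$ entrywise, their proxies satisfy

$$\|P(T)-P'(T)\|_\infty\le c_s\,\varepsilon\max_{i\notin T}\|X_{(i)}\|,\tag{4}$$

where $c_s$ depends only on $s$.

We write $T\to T'$ if $T'$ is an admissible choice of $s$ largest rows of $P(T)$. A *trap* for $X$ is a cycle $T_1\to\cdots\to T_L\to T_1$, $L\ge1$, of distinct sets of size $s$, none of which contains $\operatorname{supp}(X)$. If there is no trap, then no set can repeat before one contains $\operatorname{supp}(X)$, so $X$ is recovered from every initialization.

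**Example.** Take $s=2$, $b=0.44$, and

$$G=\begin{bmatrix}I&bH_2\\bH_2&I\end{bmatrix},\qquad H_2=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

The columns of $A$ have unit norm and $\delta_4=\sqrt2\,b<0.623$, not far above the constant of Theorem 1. If $X$ has rows $(1,0),(0,1),0,0$, then $P(\{3,4\})$ has row norms $1-2b^2$ on $\{1,2\}$ and $\sqrt2\,b>1-2b^2$ on $\{3,4\}$. So $\{3,4\}$ is a trap.

However, no nonzero vector $\mathbf x$ supported on a pair $S$ has a trap. If $T\cap S=\emptyset$, the formula $G^{-1}=(2I-G)/(1-2b^2)$ shows that some entry of $P(T)$ on $T$ is, in modulus, at most $b/(1-2b^2)<1$ times the largest one on $S$. The next set therefore meets $S$. If $S\setminus T=\{i\}$ with $x_i\ne0$, then by (3) the number $|P(T)_i|$ and the three numbers $|P(T)_j-x_j|$, $j\neq i$, equal $|x_i|$ times

$$(1-2b^2;\ b,\ b,\ 0)\qquad\text{or}\qquad\frac{\big(1-2b^2;\ b,\ b^2,\ b(1-2b^2)\big)}{1-b^2}.$$

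Thus $i$ is selected, and the other index $l\in S$ can be dropped only if $|x_l|\le2b|x_i|<|x_i|$. This rules out cycles.

## 3. PROOF OF THEOREM 2

We start from a matrix near which only two kinds of traps are possible. We then perturb it so that the surviving trap requires rank at least $K+1$.

Set $a=1/7$, $C=\{1,\dots,s\}$, $D=\{s+1,\dots,N\}$, and define the symmetric matrix $G^0$ by

$$\mathbf z^\top G^0\mathbf z=a\sum_{i\in C}\Big(z_i+\frac1s\sum_{j\in D}z_j\Big)^2+\sum_{j\in D}z_j^2.$$

Call the two terms $\alpha^2$ and $\beta^2$. If $\mathbf z$ is $3s$-sparse, then $\big|\sqrt7\,\alpha-\|\mathbf z_C\|_2\big|\le\sqrt3\,\beta$. The Cauchy–Schwarz inequality gives

$$\tfrac1{11}\|\mathbf z\|_2^2\le\mathbf z^\top G^0\mathbf z\le\tfrac{11}7\|\mathbf z\|_2^2.$$

Since $10/11<0.91$, we have $\delta_{3s}\le0.91$ whenever the Gram matrix is close enough to $G^0$ entrywise, depending only on $s$.

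**Lemma 1.** *There is $\varepsilon_s>0$, depending only on $s\ge2$, with the following property. If $A^\top A$ is within $\varepsilon_s$ of $G^0$ entrywise, then for any row norm and any $s$-row-sparse $X$, every trap satisfies one of the following:*

*(a) $\operatorname{supp}(X)=C$ and all the sets of the trap lie in $D$;*

*(b) $\operatorname{supp}(X)\subseteq D$ and the trap is $C\to C$.*

*Proof.* We first compute the proxy $P^0(T)$ for $G^0$ when $|T|=s$. Put

$$E=X-Z(T),\qquad q=\frac1s\sum_{j\in D}E_{(j)},\qquad p=\frac as\sum_{i\in C}(E_{(i)}+q).$$

The rows of $G^0E$ are $a(E_{(i)}+q)$ on $C$ and $E_{(j)}+p$ on $D$, and they vanish on $T$. Therefore

$$P^0(T)_{(i)}=\begin{cases}X_{(i)}+q,&i\in C\cap T,\\a(X_{(i)}+q),&i\in C\setminus T,\\X_{(i)}+p,&i\in D.\end{cases}\tag{5}$$

With $\tau=|T\cap D|/s=|C\setminus T|/s$, we also obtain

$$p=\frac1s\sum_{i\in C\setminus T}P^0(T)_{(i)},\qquad(1+a\tau^2)\,q=\frac1s\sum_{j\in D\setminus T}X_{(j)}-\frac{a\tau}s\sum_{i\in C\setminus T}X_{(i)}.\tag{6}$$

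Now let $(T_n)$ be a trap for $A$, indexed cyclically. Let $p_n,q_n,\tau_n$ be the above quantities for $T_n$, and let $t_n$ be the largest row norm of $P^0(T_n)$ outside $T_{n+1}$. Put $\Theta=\max_n\max\{t_n,\|p_n\|,\|q_n\|\}$. By (5), $\|X_{(i)}\|\le8\Theta$ whenever $i\notin T_{n+1}$. So $\Theta>0$, and we rescale $X$ to have $\Theta=1$. By (4), we can choose $\varepsilon_s$ so that

$$\|P^0(T_n)_{(i)}\|\ge t_n-\eta\quad\text{for all }i\in T_{n+1},\qquad\eta:=\frac1{20s^2}.\tag{7}$$

Call $i\in C$ *mobile* if it belongs to some but not all of the $T_n$. A mobile index is dropped at some step, so $\|X_{(i)}\|\le2$ by (5). Its proxy therefore has norm at most $3a$ whenever $i\notin T_n$. Each $i\in C\setminus T_n$ is mobile or lies outside $T_{n+1}$, so (6) yields

$$\|p_n\|\le\tau_n\max\{t_n,3a\}.\tag{8}$$

Note that $3a+s\eta<0.46$. If $t_n>0.46$, then (7) shows that no index of $C$ enters at step $n$, and in particular $\tau_{n+1}\ge\tau_n$.

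Fix $S\supseteq\operatorname{supp}(X)$ of size $s$, and let $k_n=|S\setminus T_{n+1}|=|T_{n+1}\setminus S|\ge1$. Bounding the rows of $X$ outside $T_{n+1}$ by (5), and using (6) for $T_{n+1}$, we get

$$\|q_{n+1}\|\le\frac{k_n}s\max\{t_n+\|p_n\|,\ \tau_{n+1}(t_n+a)\}.\tag{9}$$

Each step falls in one of three cases.

*Case 1: $t_n\le0.46$.* Then (8) and (9) give $\|q_{n+1}\|\le0.92$.

*Case 2: $t_n>0.46$ and $\tau_n=1$.* Then $T_{n+1}\subseteq D$, and (7) applied in $T_{n+1}\setminus S$ gives $\|p_n\|\ge t_n-\eta$. But $p_n$ is the average of the $s$ rows of $P^0(T_n)$ on $C$, each of norm at most $t_n$. So each has norm at least $t_n-s\eta>3a$, whence $\|X_{(i)}\|>2$ for all $i\in C$. No index is mobile, and (a) holds.

*Case 3: $t_n>0.46$ and $\tau_n<1$.* Then $\|p_n\|\le(1-1/s)t_n<t_n-\eta$, so $T_{n+1}\setminus S\subseteq C\cap T_n$. It follows that

$$t_n\le\|q_n\|+\eta,\qquad k_n/s\le1-\tau_{n+1}.$$

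As $\|p_n\|\le\tau_{n+1}$, inequality (9) gives $\|q_{n+1}\|\le1-\tau_{n+1}^2$. If $\tau_{n+1}>0$, this is at most $1-s^{-2}$. If $\tau_{n+1}=0$, then $T_n=T_{n+1}=C$, so the trap is $C\to C$. In that event $p_n=0$ and $\|q_n\|\le k_nt_n/s$, hence $t_n=\Theta=1$ and $k_n/s\ge1-\eta$. This forces $k_n=s$, and (b) holds.

If neither (a) nor (b) holds, we thus have $\|q_n\|\le\max\{0.92,1-s^{-2}\}<1-\eta$ for all $n$. Then all $t_n<1$, and all $\|p_n\|<1$ by (8). This contradicts $\Theta=1$. □

The second lemma detects full rank by finitely many comparisons of norms.

**Lemma 2.** *Given a norm on $\mathbb R^r$ and $\zeta>0$, there are $Q\in\mathbb R^{r\times r}$, a finite set $V\subseteq\mathbb R^r$, and $\gamma>0$ such that:*

*(a) the rows of $Q$ have norm 1 and lie within $\zeta$ of one another, and each $\mathbf v\in V$ is within $\ell_1$-distance $\zeta$ of a canonical basis vector $\mathbf e_i$;*

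*(b) $\|\mathbf v^\top Q\|<1$ for all $\mathbf v\in V$;*

*(c) $\max_{\mathbf v\in V}\|\mathbf v^\top Z\|\ge(1+\gamma)\min_i\|Z_{(i)}\|$ for any matrix $Z$ with $r$ rows and rank less than $r$, in any row norm.*

*Proof.* Take a small open ball around an extreme point $x_0$ of the unit ball. The norm is Lipschitz, hence differentiable almost everywhere. For any $z\neq0$, its derivative in the direction $z$ is nonzero on a subset of the small ball of positive measure. Otherwise the norm would be constant there along $z$, and $x_0$ would not be extreme.

We can therefore choose $r$ points of differentiability in this ball successively, each outside the span of the previous points, and each with derivative outside the span of the previous derivatives. After normalization, which does not change the derivatives, they form the rows of $Q$. They lie within $\zeta$ of one another if the ball is small enough.

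Let $\Omega$ be the open set of vectors $\mathbf v$ with $\|\mathbf v^\top Q\|<1$ and $\min_i\|\mathbf v-\mathbf e_i\|_1<\zeta$. For a unit vector $\mathbf z$, we have $\mathbf z^\top Q\ne0$, so the derivative of the norm at some $Q_{(i)}$ does not annihilate $\mathbf z^\top Q$. Hence $\mathbf e_i+t\mathbf z\in\Omega$ for some small real $t$. Choose a closed cube in $\Omega$ centered at this point. For some $\gamma_{\mathbf z}>0$, it contains $(1+\gamma_{\mathbf z})(\mathbf e_i+t\mathbf z')$ for all $\mathbf z'$ in a neighborhood of $\mathbf z$.

Finitely many such neighborhoods cover the unit sphere. Let $V$ consist of the vertices of the corresponding cubes, and let $\gamma$ be the least of the corresponding $\gamma_{\mathbf z}$. Then (a) and (b) hold. If $\mathbf z'^\top Z=0$ for a unit vector $\mathbf z'$, some $(1+\gamma_{\mathbf z})Z_{(i)}$ is a convex combination of the $\mathbf v^\top Z$, $\mathbf v\in V$. This proves (c). □

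**First step: the Gram matrix.** Let $\theta>0$ be small, depending only on $s$. Throughout, the constants in $O(\cdot)$ depend only on $s$. Apply Lemma 2 with $r=K+1$ and $\zeta=\theta^4$. Extend $Q$ to $s$ rows by repeating its first row, and pad the vectors of $V$ with zeros to length $s$.

Split $D$ into $W=\{w_1,\dots,w_s\}$ and the remainder $R$. For $N$ large, we can assign vectors $\mathbf v_j\in V$ to the indices $j\in R$ so that every element of $V$ is used. With $\mathbf 1\in\mathbb R^s$ the all-ones vector, set

$$\boldsymbol\xi=2\mathbf e_2-2\mathbf e_1,\quad\mathbf d=3\mathbf e_2-2\mathbf e_1,\quad\boldsymbol\pi=\frac{\mathbf 1+\theta\boldsymbol\xi}s,\quad B=(1+\theta)\mathbf 1\boldsymbol\pi^\top+\theta^2I.$$

Note that $\boldsymbol\pi$ is a probability vector. Define $\Lambda\in\mathbb R^{D\times C}$ and a symmetric $J\in\mathbb R^{D\times D}$ by

$$\Lambda_{(W)}=B,\qquad\Lambda_{(j)}=(\mathbf v_j-\theta\mathbf d)^\top B,$$

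$$J_{W,W}=0,\qquad J_{j,w_i}=d_i,\qquad J_{j,j'}=-4,$$

for all $j,j'\in R$. With $H=I-\theta J$, let $G$ be given by

$$\mathbf z^\top G\mathbf z=a\|\mathbf z_C+\Lambda^\top\mathbf z_D\|_2^2+\mathbf z_D^\top H\mathbf z_D.$$

Writing $\sigma=\sum_{j\in R}z_j$, we have

$$-\mathbf z_D^\top J\mathbf z_D=4\sigma^2-2\sigma\langle\mathbf d,\mathbf z_W\rangle\ge-\tfrac{13}4\|\mathbf z_W\|_2^2.$$

So $G$ is positive definite for $\theta<4/13$, whatever $N$ is. It equals $G^0+O(\theta)$ entrywise, and we take $\theta$ small enough to be within $\varepsilon_s/2$.

Let $\beta_j=1$ on $W$ and $\beta_j=0$ on $R$. Since $\mathbf 1^\top\mathbf d=1$, we have $\Lambda_{(j)}=(1+\theta\beta_j)\boldsymbol\pi^\top+O(\theta^2)$ for all $j\in D$. For $T\subseteq D$, put

$$g_j(T)=\beta_j+\sum_{t\in T}J_{j,t}.$$

Suppose that $\operatorname{supp}(X)\subseteq C$ and that $T\subseteq D$ has size $s$ or $0$. With $U=P(T)_{(C)}$ and $Z=Z(T)_{(T)}$, the normal equations and the definition of the proxy give

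$$U=a\big(X_{(C)}-\Lambda_{(T)}^\top Z\big),\qquad H_{T,T}Z=\Lambda_{(T)}U,\qquad P(T)_{(D)}=\Lambda U+\theta J_{D,T}Z.\tag{10}$$

Consequently $\|X\|_\infty\le(8+O(\theta))\|U\|_\infty\le9\|U\|_\infty$, and

$$P(T)_{(j)}=\big((1+\theta g_j(T))\boldsymbol\pi^\top+O(\theta^2)\big)U,\qquad j\in D.\tag{11}$$

**Second step: no traps in rank at most $K$.** Say that $T\to T'$ is *excluded with margin $\kappa$* if some row norm of $P(T)$ outside $T'$ exceeds some row norm inside $T'$ by at least $\kappa\|X\|_\infty$. We exclude three kinds of transitions.

First, let $\operatorname{supp}(X)=C$, let $T,T'\subseteq D$, and suppose that $k=|T\cap R|\ge1$. Then $g_{w_1}(T)=1-2k\le-1$, and $g_j(T)\le3-4k\le-1$ for $j\in R$. By (11), the rows of $P(T)$ on $\{w_1\}\cup R$ have norm at most $(1-\theta/2)\|U\|_\infty$. The set $T'$ contains one of these indices and misses $C$. So $T\to T'$ is excluded with margin $\theta/18$.

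Next, let $\operatorname{supp}(X)=C$ and $T=W$. Since $H_{W,W}=I$, (10) gives the exact identities

$$P(W)_{(W)}=Z=BU,\qquad P(W)_{(j)}=\mathbf v_j^\top Z,\quad j\in R.\tag{12}$$

If $\operatorname{rank}(X)\le K$, the first $K+1$ rows of $Z$ are dependent. Let $\mu$ be the least row norm of $Z$. By Lemma 2(c), the largest row norm outside $W$ exceeds $\mu$ by at least

$$\max\{\|U\|_\infty-\mu,\ \gamma\mu\}\ge\frac\gamma{1+\gamma}\|U\|_\infty.$$

So $W\to W$ is excluded with margin $\gamma/(9+9\gamma)$.

Finally, let $\operatorname{supp}(X)\subseteq S\subseteq D$ with $|S|=s$, and let $T=C$. Then

$$P(C)_{(C)}=\Lambda_{(S)}^\top X_{(S)},\qquad U':=P(C)_{(S)}=H_{S,S}X_{(S)}.$$

In particular $\|U'\|_\infty\ge\|X\|_\infty/2$. Eliminating $X_{(S)}$, we find

$$P(C)_{(1)}=\sum_{j\in S}\Big(\frac{1-2\theta}s\big(1+\theta g_j(S)\big)+O(\theta^2)\Big)U'_{(j)}.$$

With $k=|S\cap R|$, we have

$$\sum_{j\in S}g_j(S)\le(s-k)+6k-4k^2\le s+1\le\tfrac32s.$$

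Hence $\|P(C)_{(1)}\|\le(1-\theta/4)\|U'\|_\infty$, and $C\to C$ is excluded with margin $\theta/8$.

The first two exclusions rule out alternative (a) of Lemma 1, and the third rules out alternative (b).

**Third step: failure with $K+1$ columns.** Let $X$ be supported on $C$, with

$$X_{(C)}=a^{-1}B^{-1}Q+B^\top Q.$$

Write $x=Q_{(1)}$, so that $Q=\mathbf 1x+O(\theta^4)$ row by row. Since $B\mathbf 1=(1+\theta+\theta^2)\mathbf 1$ and $B^{-1}=O(\theta^{-2})$, we have $B^{-1}Q=(1-\theta)\mathbf 1x+O(\theta^2)$.

For $T=\emptyset$, the matrix $U=aX_{(C)}$ has rows

$$U_{(i)}=(\lambda+a\theta\xi_i)x+O(\theta^2),\qquad\lambda:=1-\theta+a(1+\theta),$$

and $\boldsymbol\pi^\top U=\lambda x+O(\theta^2)$. By (11), up to $O(\theta^2)$, the row norms of $P(\emptyset)$ equal $\lambda+(1+a)\theta$ on $W$, equal $\lambda$ on $R$, and are at most $\lambda+2a\theta$ on $C$. As $a<1$, we get $S^{[1]}=W$.

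For $T=W$, the equations (10) are solved by $Z=Q$ and $U=B^{-1}Q$. By (12) and Lemma 2, the row norms of $P(W)$ equal $1$ on $W$, are at most $\max_{\mathbf v\in V}\|\mathbf v^\top Q\|<1$ on $R$, and equal $1-\theta+O(\theta^2)$ on $C$. So $S^{[2]}=W$. All these comparisons are strict, so they persist near $X$.

**Final step: few measurements.** The margins of the second step and the gaps of the third are bounded below independently of $N$. By (4), there is $\varepsilon\in(0,\varepsilon_s/2)$, independent of $N$, such that (i), (ii) and $\delta_{3s}\le0.91$ hold whenever all entries of $A^\top A-G$ are less than $\varepsilon$ in modulus. This condition on $A$ is open. The columns of $G^{1/2}$ have norm at most 2, so the Johnson–Lindenstrauss lemma [10, Chapter 9] provides $N$ vectors in dimension $m=O(\varepsilon^{-2}\ln N)$ whose inner products match theirs to within $\varepsilon/2$. We take these as the columns of $A$. □

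## 4. PROOF OF THEOREM 3

We use many copies of a variant of the example of Section 2, together with small blocks that occupy the spare places during the first iteration. Set

$$\Gamma_4=\frac1{32}\begin{bmatrix}4I&3H_2\\3H_2&30I\end{bmatrix},\qquad\Gamma_2=\frac1{32}\begin{bmatrix}16&4.1\\4.1&16\end{bmatrix}.$$

Their eigenvalues $(17\pm\sqrt{187})/32$ and $(16\pm4.1)/32$ lie in $[0.1,0.96]$. Let $p=s/N$ and $n=\lfloor\min\{N/8,p^{-5/2}\}\rfloor$, so that $np^2\to\infty$ and $np^3\to0$. Let $\Gamma\in\mathbb R^{N\times N}$ be block diagonal, with $n$ *large* blocks $\Gamma_4$ followed by *small* blocks $\Gamma_2$.

Fix a sufficiently small absolute constant $\delta\le10^{-4}$. There is a matrix $\Phi$ with $N$ columns, $O(\delta^{-2}s\ln(N/s))$ rows, and $\delta_{12s}(\Phi)\le\delta$ [10, Chapter 9]. Write $\Phi=[\Phi_1\,|\,\Phi_2]$, where $\Phi_1$ has $4n$ columns, and set

$$A=\begin{bmatrix}\Phi_1&0\\0&\Phi_2\end{bmatrix}\Gamma^{1/2}.$$

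Since $\Gamma^{1/2}$ multiplies sparsity by at most 4, the matrix $G=A^\top A$ satisfies

$$\|G_{U,U}-\Gamma_{U,U}\|_{2\to2}\le\delta\qquad\text{whenever }|U|\le3s.\tag{13}$$

The eigenvalues of these $G_{U,U}$ thus lie in $[0.09,0.97]$, and $\delta_{3s}(A)\le0.91$.

**First step: a trap for a vector has length one.** This is the usual descent argument, see [7]; a similar reduction to fixed points is used in [3]. Let $T\to T'$ belong to a trap for $\mathbf x$. Write $\mathbf z=Z(T)$ and $\mathbf g=G(\mathbf x-\mathbf z)$, and let $\mathbf z'$ agree with $\mathbf z+\mathbf g$ on $T'$ and vanish elsewhere. As $\mathbf z'$ is a best $s$-term approximation of $\mathbf z+\mathbf g$, we have $\|\mathbf z'-\mathbf z\|_2^2\le2\langle\mathbf g,\mathbf z'-\mathbf z\rangle$. Hence

$$\|A(\mathbf x-Z(T'))\|_2^2\le\|A(\mathbf x-\mathbf z')\|_2^2\le\|A(\mathbf x-\mathbf z)\|_2^2-0.03\|\mathbf z'-\mathbf z\|_2^2.$$

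Around a cycle, this forces $\mathbf z'=\mathbf z$. If $T'\ne T$, a selected entry of $\mathbf z+\mathbf g$ is then zero, and so are all unselected ones. This gives $\mathbf g=0$ and $\mathbf z=\mathbf x$, which is impossible in a trap. So $T'=T$.

**Second step: there is no such trap.** Suppose that $T\to T$. Take $S\supseteq\operatorname{supp}(\mathbf x)$ of size $s$, and put

$$M=S\setminus T,\qquad W=T\setminus S,\qquad U=S\cup T,\qquad k=|M|=|W|.$$

Let $t=\max_{j\notin T}|g_j|$, $\mathbf y=\mathbf g_U$, and $\mathbf h=(\mathbf x-\mathbf z)_U=G_{U,U}^{-1}\mathbf y$. Then $\mathbf y$ is supported on $M$, its entries are at most $t$ in modulus, and $|h_j|=|z_j|\ge t$ on $W$. Put $\mathbf h^0=\Gamma_{U,U}^{-1}\mathbf y$. By (13),

$$\|\mathbf h-\mathbf h^0\|_2\le\frac{\delta\|\mathbf y\|_2}{0.09\cdot0.1}\le112\,\delta\,t\sqrt k.\tag{14}$$

Let $M_b,W_b$ be the parts of $M,W$ in a block $b$, and call the block *good* if $|W_b|\ge\max\{1,|M_b|\}$. We claim that every good block contains some $j\in W$ with $|h^0_j|\le16t/17$. Indeed,

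$$\Gamma_4^{-1}=\frac{16}{51}\begin{bmatrix}30I&-3H_2\\-3H_2&4I\end{bmatrix}.$$

The off-diagonal entries of the inverses of the principal submatrices of $\Gamma_4$ have moduli in $\{0,\frac8{85},\frac{12}{17},\frac{32}{37},\frac{16}{17}\}$, and those of $\Gamma_2^{-1}$ have modulus below $0.55$. This settles the case $|M_b|\le1$.

Otherwise $|M_b|=|W_b|=2$. Let $y,y'$ be the entries of $\mathbf y$ on $M_b$. Up to signs, the entries of $\mathbf h^0$ on $W_b$ are $\frac{16}{17}(y,y')$ or $\frac{16}{17}(y+y',y-y')$. The claim follows from

$$\min\{|y+y'|,|y-y'|\}\le\max\{|y|,|y'|\}.$$

This inequality is where $K=1$ is used, since it fails for orthonormal vectors $y,y'$.

Blocks have at most four elements, so a block that is not good has $|W_b|\le|M_b|/2$. The good blocks therefore contain at least $k/2$ elements of $W$, and there are at least $k/8$ of them. Hence

$$\|\mathbf h-\mathbf h^0\|_2\ge\frac t{17}\sqrt{\frac k8}\ge\frac{t\sqrt k}{49}.$$

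Together with (14), this gives $t\sqrt k=0$, so $\mathbf y=0$ and $\mathbf z=\mathbf x$. Part (i) is proved.

**Third step: the random support.** Let $S$ be the support of $X$, and number the indices of each large block from 1 to 4. Let $n_1$ count the large blocks meeting $S$ in exactly $\{1\}$ or exactly $\{2\}$. Let $n_{12}$ and $n_{34}$ count those meeting it in exactly $\{1,2\}$ and exactly $\{3,4\}$. Let $n'$ count the small blocks containing exactly one element of $S$.

On any fixed set of at most eight indices, $S$ has a prescribed trace of size $l$ with probability $(1+o(1))p^l$. Chebyshev's inequality then gives, in probability,

$$n_1\sim2np\le s/4,\qquad n_{12}\sim n_{34}\sim np^2,\qquad n'\sim(N-4n)p\ge s/2.$$

The expected number of blocks containing three or more elements of $S$ is at most $4np^3\to0$. So, with probability tending to one, there is no such block, and

$$n_{12}\ge1,\qquad0\le n_1-2n_{34}\le n'.\tag{15}$$

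We fix such an $S$.

**Final step: three iterations.** By (3), $P(T)=F(T)X_{(S)}$ for a matrix $F(T)$ determined by $G$, $S$ and $T$. Call $32\|F(T)_{(j)}\|_2$ the *level* of $j$. By (13) applied to $S\cup T\cup\{j\}$, replacing $G$ by $\Gamma$ changes each level by at most an absolute constant times $\delta$. We first follow the selection of the $s$ largest levels, computed with $\Gamma$.

For $T=\emptyset$, the levels in a large block meeting $S$ are, up to symmetry, as follows.

| Trace of $S$ | Index 1 | Index 2 | Index 3 | Index 4 |
|---|---|---|---|---|
| $\{1\}$ | $4$ | $0$ | $3$ | $3$ |
| $\{3\}$ | $3$ | $3$ | $30$ | $0$ |
| $\{1,3\}$ | $5$ | $3$ | $\sqrt{909}$ | $3$ |
| $\{1,2\}$ | $4$ | $4$ | $\sqrt{18}$ | $\sqrt{18}$ |
| $\{3,4\}$ | $\sqrt{18}$ | $\sqrt{18}$ | $30$ | $30$ |

In the small blocks, elements of $S$ have level at least 16, and exactly $n'$ other indices have level $4.1$. All remaining levels are zero. Exactly $s-n_1+2n_{34}$ indices have level at least $\sqrt{18}>4.2$. By (15), the first set $T_1$ consists of all of them, completed by indices of level $4.1$.

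For $T=T_1$, the blocks of trace $\{1\}$ or $\{2\}$ keep their levels. The blocks of trace $\{1,2\}$ now have levels

$$3.4,\quad3.4,\quad3.2\sqrt2,\quad3.2\sqrt2.\tag{16}$$

In every other block, $T_1$ contains the trace of $S$, so the levels are 32 on $S$ and 0 elsewhere. The second set $T_2$ is thus obtained from $S$ by replacing each trace $\{1,2\}$ with $\{3,4\}$.

For $T=T_2$, the levels (16) persist, and in all other blocks the levels are 32 on $S$ and 0 elsewhere. So $T_2$ is selected again.

It remains to pass from levels to the actual row norms. The columns of $A$ in large blocks are exactly orthogonal to those in small blocks, and $T_1$ contains every element of $S$ in a small block. Hence $F(T_1)$, computed with $G$, does not depend on which indices of level $4.1$ were chosen. The three matrices $F(\emptyset),F(T_1),F(T_2)$ are therefore determined by $S$, and they are independent of the Gaussian matrix $X_{(S)}$.

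For each of their $3N$ rows $f$, the vector $fX_{(S)}$ is distributed as $\|f\|_2$ times a standard Gaussian vector in $\mathbb R^K$. By the chi-square tail bound, with probability at least $1-6Ne^{-\delta^2K/8}$, all these rows satisfy

$$(1-\delta)K\|f\|_2^2\le\|fX_{(S)}\|_2^2\le(1+\delta)K\|f\|_2^2.$$

The strict comparisons used above involve a fixed finite list of levels, so they survive both perturbations when $\delta$ is a small enough absolute constant. For $K\ge16\delta^{-2}\ln N$, with probability tending to one, SHTP therefore halts with $S^{[3]}=S^{[2]}=T_2$. This set omits $2n_{12}>0$ nonzero rows of $X$, which proves (ii). □
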